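\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\B}{\mathbb B}
\newcommand{\N}{\mathbb N}
\newcommand{\Om}{\Omega}
\newcommand{\ox}{\bar x}
\newcommand{\emp}{\emptyset}
\newcommand{\h}{\hfill$\square$\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
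{\bf THE CONVEX EXTREMAL PRINCIPLE\\ BEYOND SEQUENTIAL NORMAL COMPACTNESS}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}
{\small\noindent{\bf Abstract:} Mordukhovich and Nam proved that two closed convex subsets of a Banach space which form an extremal system can be separated if they have a common point at which one of them is sequentially normally compact (SNC). We replace SNC by a strictly weaker condition, remove the common point, and extend the result to Fr\'echet spaces. The new condition on a set is necessary and sufficient for the extremal principle to hold with every closed convex partner. Except for singletons, the same is true for the intersection rules for normal cones and support functions under the normal qualification condition. We also find the optimal condition for partners that need not be closed, in any locally convex space.}

\section{Introduction}

{\em Convex separation} is the source of most duality theorems and calculus rules of convex analysis. In infinite dimensions it is not automatic: two convex sets may fail to be separated although arbitrarily small translations make them disjoint. The classical remedy is to ask that one of the sets have an interior point, which excludes many natural ordering cones.

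In {\em variational analysis} the place of separation is taken by the {\em extremal principle}, and that of interiority by compactness conditions on normals \cite{m-book}. The two standard ones are the {\em compactly epi-Lipschitzian} (CEL) property, described for closed convex sets in \cite{blm}, and the weaker {\em sequential normal compactness} (SNC); they are compared in \cite{fm}. Mordukhovich and Nam \cite{mn} introduced a global notion of extremality suited to convex sets. They showed that it is equivalent to separation when the difference of the sets has nonempty interior \cite[Theorem~2.2]{mn}. Their {\em convex extremal principle} \cite[Theorem~2.5]{mn} gives this equivalence without interiority, for closed convex subsets of a Banach space that have a common point at which one of them is SNC.

The first of these theorems was later carried over to locally convex topological vector (LCTV) spaces \cite{mnrt} and, with cores in place of interiors, to vector spaces \cite{cmn}. {\em Approximate} separation is now available for closed sets without a common point; see \cite{zn,bk} and the recent paper \cite{ckt}, where SNC-type assumptions are again indicated as the way to exact statements. To our knowledge, SNC has remained the weakest known condition on one of the sets that guarantees the {\em exact} convex extremal principle.

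Our aim is to go below SNC and to reach the optimal condition. The SNC property forbids sequences of unit normals that converge weak$^*$ to zero. It turns out that one has to forbid only those sequences for which {\em all bounded nonnegative combinations of the tails} converge weak$^*$ to zero. We call this {\em conic normal compactness} (CNC). A closed convex subset of a Banach space is separated from every closed convex set extremal with it, with or without a common point, if and only if it is CNC. The ordering cone of a suitable Orlicz sequence space is CNC at each of its points and SNC at none. On the other hand, CNC, SNC, and CEL coincide in weakly compactly generated spaces and, in every Banach space, for sets with nonempty quasi-relative interior. In these cases we thus obtain a converse to \cite[Theorem~2.5]{mn}.

Section~2 establishes the extremal principle in Fr\'echet spaces under a uniform boundedness condition, extends it to finitely many sets, and settles the case of nonclosed sets in LCTV spaces. Section~3 identifies the uniform boundedness condition with CNC in Banach spaces and compares it with SNC. Section~4 treats the intersection rules.

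All spaces are real and Hausdorff, and a Fr\'echet space is a complete metrizable LCTV space. We write $\B$ and $\B^*$ for the closed unit balls of a Banach space $X$ and of its dual. The set of finite nonnegative combinations of elements of $A$ is $\cone A$, and a {\em polytope} is the convex hull of a nonempty finite set. For a convex set $\Om\ni\ox$ and $f\in X^*$ we put
\[
\sigma_\Om(f):=\sup_{x\in\Om}\la f,x\ra,\qquad N(\ox;\Om):=\big\{f\in X^*\big|\;\sigma_\Om(f)=\la f,\ox\ra\big\}.
\]

\section{Extremal Systems of Convex Sets}

Following \cite{mn,mnrt}, nonempty subsets $\Om_1,\Om_2$ of an LCTV space $X$ form an {\em extremal system} if every neighborhood of the origin contains a vector $a$ with $(\Om_1+a)\cap\Om_2=\emp$. Equivalently, $0\notin\inte(\Om_1-\Om_2)$. The sets are {\em separated} if
\begin{equation}\label{sep}
\sup_{x\in\Om_1}\la f,x\ra\le\inf_{x\in\Om_2}\la f,x\ra\quad\mbox{for some }\;f\in X^*\setminus\{0\}.
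\end{equation}
Separated sets are always extremal. By the Hahn--Banach theorem, \eqref{sep} fails exactly when $\cone(\Om_1-\Om_2)$ is dense in $X$. For convex sets with a common point $\ox$, it fails exactly when the {\em normal qualification condition}
\begin{equation}\label{qc}
N(\ox;\Om_1)\cap\big(-N(\ox;\Om_2)\big)=\{0\}
\end{equation}
holds. We begin with the form of our assumption that does not refer to a norm.

\begin{Definition}{\bf(uniform boundedness property).}\label{ub}
A nonempty convex set $\Om\subset X$ has {\sc property (UB)} if a sequence $\{f_k\}\subset X^*$ is equicontinuous whenever $\sup_k\sigma_\Om(f_k)<\infty$ and the convex cone
\[
D\{f_k\}:=\big\{x\in X\big|\;\sup\nolimits_k\la f_k,x\ra<\infty\big\}
\]
is dense in $X$.
\end{Definition}

We shall repeatedly use the following elementary fact. If $\{g_k\}\subset X^*$ is equicontinuous and $\limsup_k\la g_k,x\ra\le0$ on a dense set, then this inequality holds on all of $X$, and so $\{g_k\}$ is weak$^*$ null.

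\begin{Lemma}{\bf(basic consequences of (UB)).}\label{stab}
Let $\Om$ have {\rm(UB)} in a Fr\'echet space $X$.

{\bf(i)} Every convex set containing $t\Om+a$ for some $t>0$ and $a\in X$ has {\rm(UB)}.

{\bf(ii)} If $W$ is an open convex set that meets $\Om$, then $\Om\cap W$ has {\rm(UB)}.

{\bf(iii)} If $\Om=C_1\subset C_2\subset\cdots$ are convex and $\cone\big(\bigcup_nC_n\big)$ is dense, then $0\in\inte\cl C_n$ for some $n$.
\end{Lemma}
\pf In (i) only translations need an argument. Let $\sup_k\sigma_{\Om+a}(f_k)<\infty$ and let $D\{f_k\}$ be dense. The functionals $g_k:=f_k/(1+|\la f_k,a\ra|)$ are uniformly bounded above on $\Om$, and $D\{g_k\}\supset D\{f_k\}$. Hence they are equicontinuous. If $|\la f_k,a\ra|\to\infty$ along a subsequence, then along it $\limsup\la g_k,x\ra\le0$ for $x\in D\{f_k\}$. This subsequence of $\{g_k\}$ is then weak$^*$ null, although $|\la g_k,a\ra|\to1$. So $\{\la f_k,a\ra\}$ is bounded and $\{f_k\}$ is equicontinuous.

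In (ii) we may assume by (i) that $0\in\Om\cap W$. Let $\sigma_{\Om\cap W}(f_k)\le M$ and let $D\{f_k\}$ be dense. Since $W$ is open and meets $\Om$, the Moreau--Rockafellar formula (see \cite[Theorem~3.6(ii)]{mnrt}) gives $f_k=g_k+h_k$ with $\sigma_\Om(g_k)+\sigma_W(h_k)\le M$. Both terms are nonnegative. Thus $\{h_k\}$ is equicontinuous, $D\{g_k\}=D\{f_k\}$, and $\{g_k\}$ is equicontinuous by (UB).

Suppose that (iii) fails, and let $\{U_n\}$ be a decreasing base of neighborhoods of the origin. Pick $u_n\in U_n\setminus\cl C_n$ and $f_n\ne0$ with $\sigma_{C_n}(f_n)<\la f_n,u_n\ra$. If $\la f_n,u_n\ra\le0$, replace $u_n$ by a point of $U_n$ at which $f_n$ is positive. After scaling we have $\sigma_{C_n}(f_n)\le1=\la f_n,u_n\ra$. As $u_n\to0$, the sequence $\{f_n\}$ is not equicontinuous. But $\sigma_\Om(f_n)\le1$ and $D\{f_n\}\supset\cone(\bigcup_nC_n)$, contrary to (UB). \h

The next lemma is what allows us to dispense with a common point. Its shrinking argument is modeled on proofs of convex open mapping theorems such as \cite{u}. Here, however, the image is only assumed to generate a dense cone.

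\begin{Lemma}{\bf(openness from density).}\label{open}
Let $L\colon Z\to Y$ be a continuous affine mapping between Fr\'echet spaces, and let $G\subset Z$ be nonempty, closed, and convex. Suppose that $L(G\cap W)$ has {\rm(UB)} for every open convex set $W$ that meets $G$. If $\cone L(G)$ is dense in $Y$, then $0\in\inte L(G)$.
\end{Lemma}
\pf Call an open convex set $W\subset Z$ {\em good} if it meets $G$ and $\cone L(G\cap W)$ is dense. Given a good set $W$, a continuous seminorm $p$ on $Z$, and $\ve>0$, we claim that there is an open convex set $W'\subset W$ of $p$-diameter at most $\ve$ with
\begin{equation}\label{good}
0\in\inte\cl L(G\cap W').
\end{equation}
In particular, $W'$ is good.

Fix $z_0\in G\cap W$ and put $W_n:=\{z\in W|\;p(z-z_0)<n\}$. Lemma~\ref{stab}(iii) provides $n$ and a symmetric neighborhood $V$ of the origin in $Y$ with $V+V\subset\cl L(G\cap W_n)$. Take $t\in(0,1)$ with $2nt\le\ve$, and then $z\in G\cap W_n$ with $(1-t)Lz\in tV$. The set $W':=(1-t)z+tW_n$ lies in $W$ and has $p$-diameter at most $\ve$. By convexity of $G$,
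\[
\cl L(G\cap W')\supset(1-t)Lz+t\cl L(G\cap W_n)\supset(1-t)Lz+tV+tV\supset tV,
\]
which proves the claim.

Let $p_1\le p_2\le\cdots$ be seminorms defining the topology of $Z$. Starting from the good set $Z$, we obtain sets $W^1\supset W^2\supset\cdots$ satisfying \eqref{good} such that $W^j$ has $p_j$-diameter at most $1/j$. Choose $z_j\in G\cap W^j$ with $Lz_j\to0$. This is a Cauchy sequence, and its limit belongs to $G$. Thus $0\in L(G)$.

By \eqref{good} the open set $O:=\inte\cl L(G)$ contains the origin. For each $y\in O$ the mapping $L-y$ satisfies the assumptions of the lemma, in view of Lemma~\ref{stab}(i). What we have just proved gives $y\in L(G)$. Hence $O\subset L(G)$. \h

\begin{Theorem}{\bf(exact convex extremal principle in Fr\'echet spaces).}\label{main}
Let $\Om_1$ be a closed convex subset of a Fr\'echet space $X$, and let $\ox\in\Om_1$. The following are equivalent:

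{\bf(i)} $\Om_1$ has {\rm(UB)}.

{\bf(ii)} For every nonempty closed convex set $\Om_2\subset X$, whether or not it meets $\Om_1$, the sets $\Om_1,\Om_2$ form an extremal system if and only if they are separated.

{\bf(iii)} Every closed convex set $\Om_2\ni\ox$ that forms an extremal system with $\Om_1$ satisfies $N(\ox;\Om_1)\cap(-N(\ox;\Om_2))\ne\{0\}$.
\end{Theorem}
\pf Assume (i), and put $G:=\Om_1\times\Om_2$ and $L(x,y):=x-y$. If an open convex set $W$ contains $(a,b)\in G$, then
\[
L(G\cap W)\supset\big(\Om_1\cap\{x|\;(x,b)\in W\}\big)-b,
\]
so $L(G\cap W)$ has (UB) by Lemma~\ref{stab}(i,ii). If $\Om_1,\Om_2$ are not separated, Lemma~\ref{open} gives $0\in\inte(\Om_1-\Om_2)$. This proves (ii), of which (iii) is a special case.

Assume (iii), with $\ox=0$ after a translation. Let $\sigma_{\Om_1}(f_k)\le M$ and let $D\{f_k\}$ be dense. The closed convex set $\Om_2:=\{x|\;\la f_k,x\ra\ge-1\mbox{ for all }k\}$ generates the dense cone $-D\{f_k\}$, so $N(0;\Om_2)=\{0\}$. By (iii), $\Om_1-\Om_2$ is a neighborhood of the origin. All the $f_k$ are bounded above by $M+1$ on it, and so they are equicontinuous. \h

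To handle more than two sets we need the following stability result.

\begin{Proposition}{\bf(products).}\label{prod}
If convex subsets $\Om_1\subset X$ and $\Om_2\subset Y$ of Fr\'echet spaces have {\rm(UB)}, then so does $\Om_1\times\Om_2$.
\end{Proposition}
\pf We may assume that both sets contain the origin. Let $f_k\in(X\times Y)^*$ satisfy $f_k\le1$ on $\Om_1\times\Om_2$, and let $K:=D\{f_k\}$ be dense. Denote by $P$ the projection onto $Y$. For a closed convex neighborhood $U$ of the origin in $X\times Y$, put
\[
G_U:=\big\{z\in U\big|\;\la f_k,z\ra\le1\mbox{ for all }k\big\}.
\]
Then $\cone G_U=K$, so $\cone P(G_U)$ is dense in $Y$. Let an open convex set $W$ contain $z\in G_U$. Choose $t\in(0,1)$ and an open convex neighborhood $V$ of the origin in $Y$ with $\{0\}\times V\subset U$ and $(1-t)z+t(\{0\}\times V)\subset W$. Then $P(G_U\cap W)$ contains $(1-t)Pz+t(\Om_2\cap V)$ and hence has (UB). By Lemma~\ref{open}, $P(G_U)$ is a neighborhood of the origin. In particular, $P(K)=Y$.

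Given $x\in X$ and $U$, the density of $K$ now yields $z\in K\cap((x,0)+U)$ with $-Pz=Pz'$ for some $z'\in G_U$. The point $z+z'$ lies in $K\cap(X\times\{0\})$ and in $(x,0)+2U$. Thus $K\cap(X\times\{0\})$ is dense in $X\times\{0\}$, and (UB) for $\Om_1$ gives $X\times\{0\}\subset K$. Together with $P(K)=Y$ this shows that $K=X\times Y$. The Banach--Steinhaus theorem finishes the proof. \h

\begin{Corollary}{\bf(finite systems).}\label{finite}
Let $\Om_1,\ldots,\Om_m$, $m\ge2$, be nonempty closed convex subsets of a Fr\'echet space $X$, and let the first $m-1$ of them have {\rm(UB)}. The following are equivalent:

{\bf(i)} Every neighborhood of the origin contains $a_1,\ldots,a_m$ with $\bigcap_i(\Om_i+a_i)=\emp$.

{\bf(ii)} There are $f_1,\ldots,f_m\in X^*$, not all zero, with $\sum_if_i=0$ and $\sum_i\sigma_{\Om_i}(f_i)\le0$.
\end{Corollary}
\pf Assertions (i) and (ii) express, respectively, the extremality and the separation of $\Om_1\times\cdots\times\Om_{m-1}$ and $\{(x,\ldots,x)|\;x\in\Om_m\}$ in $X^{m-1}$. Apply Proposition~\ref{prod} and Theorem~\ref{main}. \h

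We close the section with the setting of \cite[Theorem~2.2]{mn} and \cite[Theorem~3.5]{mnrt}, where neither completeness nor closedness is assumed. The optimal condition on a single set $\Om$ is then
\begin{equation}\label{poly}
\inte(\Om+\Pi)\ne\emp\quad\mbox{for some polytope }\;\Pi\subset X.
\end{equation}

\begin{Theorem}{\bf(extremal principle without closedness).}\label{lctv}
A nonempty convex subset $\Om$ of an LCTV space $X$ is separated from every nonempty convex set with which it forms an extremal system if and only if \eqref{poly} holds.
\end{Theorem}
\pf Let \eqref{poly} hold, and let $\Om,\Om_2$ be extremal with $\Om_2$ convex. Put $C:=\Om-\Om_2$, fix $c_0\in C$, and let $C_0:=C-c_0$. Suppose first that some nonzero linear functional vanishes on $C_0$. It is bounded on $C_0+\Pi$, which has nonempty interior, so it is continuous. Since it is constant on $C$, either it or its negative satisfies \eqref{sep}. Otherwise $\spn C_0=X$, and there is a polytope $\Sigma$ with $0\in\Sigma\subset C_0$ and $\Pi\subset\spn\Sigma$. For $c$ in the relative interior of $\Sigma$ and small $\ve>0$ we have $c+\ve\Pi\subset C_0$, whence $c+\ve(\Pi+C_0)\subset(1+\ve)C_0$. Thus $\inte C\ne\emp$. As $0\notin\inte C$, the classical separation theorem gives \eqref{sep}.

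For the converse, assume that $0\in\Om$ and put $K:=\cone\Om$. Let $\kappa$ be the least cardinality of a set $E$ with $K+\spn E=X$, and fix such a set. If $\kappa$ is finite, let $\Pi:=\co(E\cup(-E)\cup\{0\})$. Then $\cone(\Om+\Pi)=X$, so $\Om$ and $-\Pi$ are not separated. By assumption they are not extremal, which gives \eqref{poly}.

It remains to exclude the case where $\kappa$ is infinite. Write $E=\{d_\alpha|\;\alpha<\kappa\}$ and choose, by transfinite recursion, vectors $v_\alpha$ for $\alpha<\kappa$ such that
\begin{equation}\label{lex}
-v_\alpha\notin K+L_\alpha,\quad\mbox{where }\;L_\alpha:=\spn\{d_\beta,v_\beta|\;\beta<\alpha\}.
\end{equation}
This is possible because $L_\alpha$ is spanned by fewer than $\kappa$ vectors. Put $\Om_2:=-\co\bigcup_{\alpha<\kappa}(v_\alpha+L_\alpha)$. Looking at the largest index in a convex combination, we see that each point of $\Om_2$ has the form $-tv_\alpha-l$ with $t>0$ and $l\in L_\alpha$. By \eqref{lex} no such point lies in $K$. So $\Om$ and $\Om_2$ are disjoint, hence extremal, and hence separated by some $f\ne0$. Being bounded below on $-v_\alpha+L_\alpha$, the functional $f$ vanishes on every $L_\alpha$. Since $\kappa$ is a limit ordinal, $f$ vanishes on $E$ and on $\Om_2$. Then $f\le0$ on $\Om$ and therefore on $K+\spn E=X$, a contradiction. \h

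\begin{Remark}{\bf(on condition \eqref{poly}).}\label{cel}
{\rm For closed convex subsets of Banach spaces, \eqref{poly} is one of the descriptions of the CEL property due to Borwein, Lucet, and Mordukhovich \cite[Theorem~2.5]{blm}. The sufficiency part of Theorem~\ref{lctv} is a routine extension of classical separation, and the point of the theorem is the necessity. The set $\Om_2$ in its proof adapts the lexicographic construction of ubiquitous convex sets that goes back to Klee \cite{k}.}
\end{Remark}

\section{Conic Normal Compactness in Banach Spaces}

In this section $\Om$ is a closed convex subset of a Banach space $X$, and $\ox\in\Om$. We express (UB) through normals to $\Om$ near $\ox$. A {\em normal sequence} to $\Om$ at $\ox$ is a sequence $\{f_k\}\subset X^*$ with
\[
\|f_k\|=1\;\mbox{ and }\;f_k\in N(x_k;\Om)\;\mbox{ for some }\;x_k\in\Om,\;x_k\to\ox.
\]
In these terms, $\Om$ is SNC at $\ox$ in the sense of \cite{mn} if and only if no normal sequence at $\ox$ is weak$^*$ null.

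\begin{Definition}{\bf(conic normal compactness).}\label{cnc}
The set $\Om$ is {\sc conically normally compact} {\rm(CNC)} at $\ox$ if for every normal sequence $\{f_k\}$ at $\ox$ there are
\[
g_n\in\B^*\cap\cone\{f_k|\;k\ge n\},\quad n\in\N,
\]
such that $\{g_n\}$ is not weak$^*$ null.
\end{Definition}

The SNC property is the stronger requirement that the choice $g_n=f_n$ always work. Following \cite{cmpx}, a closed convex cone in a Banach space is {\em reflexive} if its intersection with the unit ball is weakly compact. We need two classical facts.

\smallskip
{\bf(A)} (Br\o ndsted--Rockafellar; \cite[Theorem~3.17]{ph}.) If $0\in\Om$, $\ve,\lambda>0$, and $\sigma_\Om(g)\le\ve$, then there are $x\in\Om$ and $h\in N(x;\Om)$ with $\|x\|\le\ve/\lambda$ and $\|h-g\|\le\lambda$.

{\bf(B)} (See \cite[Section~1.5]{ak}.) Every weak$^*$ null sequence of unit vectors in $X^*$ has a basic subsequence $\{f_k\}$. If $b\ge1$ is its basis constant, then each finite sum $g=\sum a_kf_k$ satisfies $\|\sum_{k\le n}a_kf_k\|\le b\|g\|$ and $|a_n|\le2b\|g\|$ for all $n$.

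\begin{Theorem}{\bf(normal descriptions of (UB)).}\label{banach}
The following are equivalent:

{\bf(i)} $\Om$ has {\rm(UB)}.

{\bf(ii)} For every normal sequence $\{f_k\}$ at $\ox$, the set $\{x\in X|\;\la f_k,x\ra\le0\mbox{ for all large }k\}$ is not dense in $X$.

{\bf(iii)} Every weak$^*$ null normal sequence at $\ox$ is weakly null, and the norm closed convex cone that it generates is not reflexive.

{\bf(iv)} $\Om$ is CNC at $\ox$.

\noindent In particular, the CNC property does not depend on the point $\ox\in\Om$.
\end{Theorem}
\pf Let $\ox=0$, so that $0\le\sigma_\Om(f_k)\le\|x_k\|$ for every normal sequence. We write $P_n:=\cone\{f_k|\;k\ge n\}$ for the sequence under consideration.

(i)$\Longrightarrow$(ii). The functionals $g_k:=f_k/(\|x_k\|+1/k)$ satisfy $\sigma_\Om(g_k)\le1$ and $\|g_k\|\to\infty$. Hence $D\{g_k\}$ is not dense, and it contains the set in (ii).

(ii)$\Longrightarrow$(iii). Let a weak$^*$ null normal sequence $\{f_k\}$ violate one of the two requirements in (iii). After passing to a subsequence, we shall find weak$^*$ closed convex cones $R_n\supset P_n$ such that
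\begin{equation}\label{Rn}
\sup\big\{\la g,x\ra\big|\;g\in R_n\cap\B^*\big\}\to0\quad\mbox{for every }\;x\in X.
\end{equation}
This is enough. Indeed, by the bipolar theorem $R_n$ is the polar cone of $K_n:=\{y|\;\la g,y\ra\le0\mbox{ for all }g\in R_n\}$, so the supremum in \eqref{Rn} equals $\dist(x,K_n)$. Then $\bigcup_nK_n$ is dense, contrary to (ii).

Suppose first that $\{f_k\}$ is not weakly null. We may assume that $\la\Phi,f_k\ra\ge1$ for all $k$ and some $\Phi\in X^{**}$. Define $T\colon X\to c_0$ by $Tx:=(\la f_k,x\ra)_k$. Let $A_n$ be the cone of nonnegative elements of $\ell_1$ supported in $\{k\ge n\}$, and put $R_n:=T^*(A_n)$. For $a\in A_n$ we have $T^*a=\sum a_kf_k$, and so
\[
\|a\|_1\le\la\Phi,T^*a\ra\le\|\Phi\|\,\|T^*a\|.
\]
Thus for each $r>0$ the set $R_n\cap r\B^*=r\B^*\cap T^*\{a\in A_n|\;\|a\|_1\le r\|\Phi\|\}$ is weak$^*$ compact. The Krein--\v Smulian theorem shows that $R_n$ is weak$^*$ closed. The supremum in \eqref{Rn} is at most $\|\Phi\|\sup_{k\ge n}|\la f_k,x\ra|$, which tends to zero.

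Suppose next that $\cl P_1$ is reflexive. Pass to a basic subsequence and put $R_n:=\cl P_n$. Each $R_n\cap\B^*$ is weakly compact, hence weak$^*$ compact, so $R_n$ is again weak$^*$ closed. Since the sequence is basic, $\bigcap_nR_n=\{0\}$. For $x\in X$ and $\ve>0$, the decreasing weak$^*$ compact sets $\{g\in R_n\cap\B^*|\;\la g,x\ra\ge\ve\}$ therefore have empty intersection. One of them is empty, which proves \eqref{Rn}.

(iii)$\Longrightarrow$(iv). If (iv) fails, there is a normal sequence such that
\begin{equation}\label{null}
\sup\big\{|\la g,x\ra|\;\big|\;g\in P_n\cap\B^*\big\}\to0\quad\mbox{for every }\;x\in X.
\end{equation}
This sequence is weak$^*$ null, and \eqref{null} passes to subsequences. So we may assume that it is basic with constant $b$ and that $\|x_k\|\le2^{-k}$. Let $Q_n$ be the weak$^*$ closure of $P_n\cap\B^*$. Then \eqref{null} holds with $Q_n$ in place of $P_n\cap\B^*$. By (B) and the weak$^*$ lower semicontinuity of $\sigma_\Om$, we have $\sigma_\Om\le4b\,2^{-n}$ on $Q_n$. We claim that
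\begin{equation}\label{weak}
\sup\big\{|\la\Phi,g\ra|\;\big|\;g\in Q_n\big\}\to0\quad\mbox{for every }\;\Phi\in X^{**}.
\end{equation}
If not, then, since the $Q_n$ decrease, there are $\Phi$, $\delta>0$, and $g_n\in Q_n$ with $|\la\Phi,g_n\ra|\ge\delta$. The sequence $\{g_n\}$ is weak$^*$ null. Fact (A) with $\lambda=2^{-n/2}$ gives $y_n\to0$ in $\Om$ and $h_n\in N(y_n;\Om)$ with $\|h_n-g_n\|\to0$. The norms $\|h_n\|$ are bounded and, for large $n$, bounded away from zero. Hence $\{h_n/\|h_n\|\}$ is a weak$^*$ null normal sequence that is not weakly null. This contradicts (iii) and proves \eqref{weak}.

Now take any sequence $u_j=\sum_ka_{jk}f_k$ in $P_1\cap\B^*$. By (B) and a diagonal argument, we may assume that $a_{jk}\to a_k\ge0$ for every $k$ and that $\|\sum_{k\le j}(a_{jk}-a_k)f_k\|\le1/j$. The sums $s_n:=\sum_{k\le n}a_kf_k$ have norm at most $b$; let $s$ be a weak$^*$ cluster point of $\{s_n\}$. Since $s_m-s_j\in2b(P_{j+1}\cap\B^*)$ for $m>j$, we get $s-s_j\in2bQ_{j+1}$. The tail $r_j:=\sum_{k>j}a_{jk}f_k$ also belongs to $2bQ_{j+1}$. By \eqref{weak},
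\[
u_j-s=\sum_{k\le j}(a_{jk}-a_k)f_k+r_j-(s-s_j)\to0\quad\mbox{weakly}.
\]
The Eberlein--\v Smulian theorem shows that $P_1\cap\B^*$ is relatively weakly compact. Its closure is $(\cl P_1)\cap\B^*$, so $\cl P_1$ is reflexive. This again contradicts (iii).

(iv)$\Longrightarrow$(i). If (i) fails, there are $g_k\in X^*$ such that $\sigma_\Om(g_k)\le1$, $\lambda_k:=\|g_k\|^{1/2}\ge2^k$, and $D:=D\{g_k\}$ is dense. Fact (A) gives $x_k\in\Om$ and $h_k\in N(x_k;\Om)$ with $\|x_k\|\le2^{-k}$ and $\|h_k-g_k\|\le\lambda_k$. Then $\|h_k\|\ge\lambda_k^2/2$, and $f_k:=h_k/\|h_k\|$ is a normal sequence. For $d\in D$ choose $M\ge0$ with $\la g_k,d\ra\le M$ for all $k$. We obtain
\begin{equation}\label{decay}
\la f_k,d\ra\le\frac{2(M+\lambda_k\|d\|)}{\lambda_k^2}\le c_d\,2^{-k},\quad\mbox{where }\;c_d:=2(M+\|d\|).
\end{equation}
As $D$ is dense, $\{f_k\}$ is weak$^*$ null. Pass to a basic subsequence with constant $b$; the last bound in \eqref{decay} remains true. By (B), $\la g,d\ra\le4bc_d\,2^{-n}$ for all $g\in P_n\cap\B^*$ and $d\in D$. Hence every sequence whose $n$th term lies in $P_n\cap\B^*$ is weak$^*$ null, and (iv) fails. \h

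We can now state the announced strengthening of \cite[Theorem~2.5]{mn}.

\begin{Corollary}{\bf(optimal convex extremal principle in Banach spaces).}\label{ep}
A nonempty closed convex subset of a Banach space is separated from every closed convex set with which it forms an extremal system if and only if it is CNC at some, equivalently at each, of its points.
\end{Corollary}
\pf Combine Theorems~\ref{main} and \ref{banach}. \h

\begin{Remark}{\bf(approximate version).}
{\rm For closed convex sets with a common point $\ox$, the list of equivalences in \cite[Theorem~2.5]{mn} also contains an approximate condition: for each $\ve>0$ there are $x_i\in\Om_i$ with $\|x_i-\ox\|\le\ve$ and a unit functional $f_\ve$ with $f_\ve\in N(x_1;\Om_1)+\ve\B^*$ and $-f_\ve\in N(x_2;\Om_2)+\ve\B^*$. It is shown there that extremality always implies this condition. Conversely, the condition gives $\la f_\ve/\ve,x-y\ra\le4+\|x-\ox\|+\|y-\ox\|$ for $x\in\Om_1$, $y\in\Om_2$, and $\ve\le1$. By the Banach--Steinhaus theorem, $\Om_1-\Om_2$ is then not a neighborhood of the origin. So all three assertions of that theorem remain equivalent under CNC.}
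\end{Remark}

Next we show that CNC is strictly weaker than SNC. Put $\varphi(t):=t^2e^{-1/t}$ for $t>0$ and $\varphi(0):=0$. This function is increasing and convex, and
\begin{equation}\label{phi}
\varphi(st)\le s^2\varphi(t)\;\mbox{ for }\;0\le s\le1,\qquad\varphi(t/2)\le e^{-1/t}\varphi(t)\;\mbox{ for }\;t>0.
\end{equation}
For a real sequence $x$ let $\rho(x):=\sum_i\varphi(|x(i)|)$. The Orlicz space $\ell_\varphi$ consists of all $x$ with $\rho(x/\lambda)<\infty$ for some $\lambda>0$. It is a Banach lattice with unit ball $\{x|\;\rho(x)\le1\}$, and it is contained in $c_0$.

\begin{Theorem}{\bf(a CNC cone that is nowhere SNC).}\label{orlicz}
The closed convex cone $\Om:=\{x\in\ell_\varphi|\;x\le0\}$ is CNC at each of its points and SNC at none of them.
\end{Theorem}
\pf Let $e_i$ be the coordinate vectors and $e_i^*$ the coordinate functionals. The $e_i^*$ all have the same norm and form a weak$^*$ null sequence. For $\ox\in\Om$, the points $x_k:=\ox-\ox(k)e_k\in\Om$ converge to $\ox$, and $e_k^*\in N(x_k;\Om)$. So $\Om$ is not SNC at $\ox$.

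Let $\{f_k\}$ be a normal sequence, and put $P_n:=\cone\{f_k|\;k\ge n\}$. All normals to $\Om$ are positive functionals. In checking CNC we may assume that $\{f_k\}$ is weak$^*$ null, since otherwise $g_n:=f_n$ works.

We first show that for every $n$ and $\eta>0$ there is $g\in P_n$ with
\begin{equation}\label{flat}
\|g\|=1\;\mbox{ and }\;\la g,e_i\ra\le\eta\;\mbox{ for all }\;i.
\end{equation}
If $y$ is the pointwise maximum of $m$ nonnegative elements of $\B$, then $\rho(y)\le m$, and so $\|y\|\le\sqrt m$ by \eqref{phi}. This has two consequences. First, a sum of $m$ positive unit functionals has norm at least $\sqrt m$, as one sees by testing it on the maximum of $m$ nonnegative almost norming vectors. Second, since $e_i\in\B$, a sum of $m$ distinct vectors $e_i$ has norm at most $\sqrt m$. Hence $\la f_k,e_i\ra\to0$ as $i\to\infty$ for each $k$. We also have $\la f_k,e_i\ra\to0$ as $k\to\infty$ for each $i$. We can therefore choose $n\le k_1<\cdots<k_m$ successively so that the finite sets $\{i|\;\la f_{k_j},e_i\ra>1/m\}$ are pairwise disjoint. The sum $h:=\sum_jf_{k_j}$ satisfies $\la h,e_i\ra\le2$ for all $i$ and $\|h\|\ge\sqrt m$. For large $m$, the functional $g:=h/\|h\|$ satisfies \eqref{flat}.

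For each $n$ let $g_n\in P_n$ satisfy \eqref{flat} with $\eta:=\varphi(1/n)/8$. Choose $x\ge0$ with $\rho(x)\le1$ and $\la g_n,x\ra\ge3/4$. All coordinates of $x$ are at most $2$, because $\varphi(2)>1$, and at most $1/\varphi(1/n)$ of them exceed $1/n$. Replacing the latter by zero gives a vector $x'$ with $\la g_n,x'\ra\ge3/4-2\eta/\varphi(1/n)=1/2$. By the second inequality in \eqref{phi}, the vector $z_n:=x'/2\ge0$ satisfies
\[
\rho(z_n)\le e^{-n}\quad\mbox{and}\quad\la g_n,z_n\ra\ge1/4.
\]
The pointwise supremum $z:=\sup_nz_n$ has $\rho(z)\le\sum_{n\ge1}e^{-n}<1$, so $z\in\ell_\varphi$. By positivity, $\la g_n,z\ra\ge1/4$ for all $n$. Thus $\{g_n\}$ is not weak$^*$ null. \h

The next result shows that such a gap cannot occur in two broad settings. The {\em quasi-relative interior} \cite{bl} of $\Om$ consists of the points $x\in\Om$ for which $\cl\cone(\Om-x)$ is a linear subspace. Weakly compactly generated spaces include all separable and all reflexive Banach spaces.

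\begin{Theorem}{\bf(when SNC is necessary).}\label{sharp}
Condition \eqref{poly} implies that $\Om$ is SNC at $\ox$, which in turn implies {\rm(UB)}. These three properties are equivalent if either

{\bf(a)} the quasi-relative interior of $\Om$ is nonempty, or

{\bf(b)} $X$ is weakly compactly generated.
\end{Theorem}
\pf If $z+r\B\subset\Om+\Pi$ with $r>0$, then every normal sequence satisfies $\la f_k,z\ra+r\le\la f_k,x_k\ra+\sigma_\Pi(f_k)$, so it cannot be weak$^*$ null. Thus \eqref{poly} implies SNC, and SNC implies (UB) by Theorem~\ref{banach}.

Now let $\Om$ have (UB). Translate it so that $0\in\Om$, with the origin in the quasi-relative interior in case (a). It suffices to find a finite-dimensional subspace $F$ such that $\cone\Om+F$ is dense. Indeed, take a polytope $\Pi\subset F$ that is a neighborhood of the origin in $F$. Then $\Om$ and $-\Pi$ are not separated, and Theorem~\ref{main} yields $0\in\inte(\Om+\Pi)$.

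In case (a) put $Y:=\cl\cone\Om$ and $Z:=X/Y$. We must show that $\dim Z<\infty$. The subspace $Y\supset\Om$ has (UB). Since preimages of dense sets under the quotient map are dense, the set $\{0\}$ has (UB) in $Z$. Every sequence of unit vectors in $Z^*$ is a normal sequence to $\{0\}$. So Theorem~\ref{banach}(iii) shows that weak$^*$ null sequences in $Z^*$ are weakly null; in particular, $Z^*$ is weakly sequentially complete. It also shows that $Z^*$ has no infinite-dimensional reflexive subspace, since such a subspace contains a weakly null sequence of unit vectors.

Suppose that $\dim Z=\infty$. Then $Z^*$ is nonreflexive and weakly sequentially complete, so it contains a copy of $\ell_1$ by Rosenthal's theorem (see \cite{ak}). By the Schur property, no sequence of unit vectors in this copy is weakly null, and hence none is weak$^*$ null. Hagler and Johnson \cite[Theorem~1]{hj} proved that if $Z^*$ has an infinite-dimensional closed subspace containing no weak$^*$ null sequence of unit vectors, then $Z$ contains a copy of $\ell_1$. By the theorem of Pe\l czy\'nski and Hagler \cite{pe,ha}, the dual of a space containing $\ell_1$ contains a copy of $L_1[0,1]$, and hence of $\ell_2$. This is a contradiction.

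In case (b) there is a set $\Gamma\subset X$ with dense linear span such that $S(f):=\{\gamma\in\Gamma|\;\la f,\gamma\ra\ne0\}$ is countable for every $f\in X^*$. This is a consequence of the Amir--Lindenstrauss theorem; see \cite[Chapters~5 and~6]{hmvz}. If no subspace $F$ as above exists, then every finite subset of $\Gamma$ is annihilated by a unit functional in $N(0;\Om)$. Choose such functionals $f_k$ recursively, enumerating each $S(f_k)$, so that $f_k$ vanishes on the first $k$ elements of each of $S(f_1),\ldots,S(f_{k-1})$. Then every $x\in\spn\Gamma$ satisfies $\la f_k,x\ra=0$ for all large $k$. This contradicts Theorem~\ref{banach}(ii). \h

\begin{Remark}{\bf(closedness, support points, and separable quotients).}
{\rm {\bf(i)} The cone in Theorem~\ref{orlicz} fails \eqref{poly}, because it is not SNC. Theorem~\ref{lctv} therefore shows that closedness of $\Om_2$ cannot be dropped from Theorem~\ref{main}(ii).

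{\bf(ii)} Apply Theorems~\ref{sharp}(a) and \ref{main} to the set $\{0\}$. It follows that every infinite-dimensional Banach space contains a closed convex set with a boundary point that is not a support point; see \cite{bt} for questions of this kind. The two alternatives in Theorem~\ref{banach}(iii) have predecessors here. Polyrakis and Xanthos \cite{px} related weak$^*$ null sequences that are not weakly null to cones with quasi-interior points and empty interior. The use of the Krein--\v Smulian theorem for reflexive cones appears in \cite[Theorem~3.3]{cmpx}.

{\bf(iii)} It matters that the bounds in Definition~\ref{ub} are one-sided. With $\sup_k|\la f_k,x\ra|$ in the definition of $D\{f_k\}$, property (UB) for $\{0\}$ would say that every dense subspace of $X$ is barrelled. By the theorem of Saxon and Wilansky \cite{sw}, which suggested assertion (ii) of Theorem~\ref{banach}, this means that $X$ has no infinite-dimensional separable quotient. According to the preprint \cite{oa} (see also \cite{ar}), the existence of infinite-dimensional spaces of this kind is independent of ZFC, relative to the consistency of a measurable cardinal. Our proofs use none of these results.}
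\end{Remark}

\section{Intersection Rules for Normals and Support Functions}

The intersection rules in \cite[Theorems~3.1 and~4.1]{mn} rest on interiority conditions for a difference of sets. In finite dimensions these are equivalent to the normal qualification condition \eqref{qc}. We now determine the closed convex sets for which \eqref{qc} alone suffices in Fr\'echet spaces. Singletons are excluded because both rules are trivial for them.

\begin{Theorem}{\bf(intersection rules under the normal qualification condition).}\label{rules}
Let $\Om_1$ be a closed convex subset of a Fr\'echet space $X$ with more than one point, and let $\ox\in\Om_1$. The following are equivalent:

{\bf(i)} $\Om_1$ has {\rm(UB)}. If $X$ is Banach, this means that $\Om_1$ is CNC at $\ox$.

{\bf(ii)} For every closed convex set $\Om_2\ni\ox$ satisfying \eqref{qc} and every $f\in X^*$,
\begin{equation}\label{supp}
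\sigma_{\Om_1\cap\Om_2}(f)=\min\big\{\sigma_{\Om_1}(g)+\sigma_{\Om_2}(f-g)\big|\;g\in X^*\big\}.
\end{equation}

{\bf(iii)} For every closed convex set $\Om_2\ni\ox$ satisfying \eqref{qc},
\begin{equation}\label{nir}
N(\ox;\Om_1\cap\Om_2)=N(\ox;\Om_1)+N(\ox;\Om_2).
\end{equation}
\end{Theorem}
\pf We may take $\ox=0$. Assume (i). The inequality ``$\le$'' in \eqref{supp} always holds, so we only need to consider $f$ with $\alpha:=\sigma_{\Om_1\cap\Om_2}(f)<\infty$. The closed convex set $\Om_2':=\{y\in\Om_2|\;\la f,y\ra\ge-1\}$ has the same normal cone at the origin as $\Om_2$. By \eqref{qc} and Theorem~\ref{main}, the set $V:=\Om_1-\Om_2'$ is a neighborhood of the origin. The concave function
\[
v(u):=\sup\big\{\la f,y\ra\big|\;y\in\Om_2,\;y+u\in\Om_1\big\},\quad u\in X,
\]
satisfies $v(0)=\alpha$ and $v\ge-1$ on $V$. Hence it never takes the value $+\infty$, is continuous at the origin, and has a supergradient there. That is, $v(u)\le\alpha-\la g,u\ra$ for some $g\in X^*$ and all $u$. Taking $u=x-y$ gives
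\[
\la g,x\ra+\la f-g,y\ra\le\alpha\quad\mbox{for all }\;x\in\Om_1,\;y\in\Om_2,
\]
which proves (ii).

Assume (ii). If $f\in N(0;\Om_1\cap\Om_2)$, the minimum in \eqref{supp} is zero. Both of its terms are nonnegative, so they vanish at a minimizer. This gives the inclusion ``$\subset$'' in \eqref{nir}, and the other inclusion is immediate.

Finally, suppose that (i) fails. There is a sequence $\{f_k\}$, not equicontinuous, such that $\sigma_{\Om_1}(f_k)\le1$ and $D:=D\{f_k\}$ is dense. By the Banach--Steinhaus theorem we may pass to a subsequence with $\la f_k,x_0\ra\ge k^2$ for some $x_0\in X$. As $\Om_1\ne\{0\}$, there is $g\in X^*\setminus N(0;\Om_1)$. Consider the closed convex set
\[
\Om_2:=\big\{x\in X\big|\;\la kg-f_k,x\ra\le1\mbox{ for all }k\big\},
\]
which contains the origin. For $x=\delta x_0-d$ with $\delta>0$ and $d\in D$, the numbers
\[
\la kg-f_k,x\ra\le k\la g,x\ra-\delta k^2+\la f_k,d\ra
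\]
are bounded above, so $x\in\cone\Om_2$. Such points are dense. Therefore $N(0;\Om_2)=\{0\}$, and \eqref{qc} holds. On $\Om_1\cap\Om_2$ we have $g\le2/k$ for every $k$, so $g\in N(0;\Om_1\cap\Om_2)$. But $g\notin N(0;\Om_1)=N(0;\Om_1)+N(0;\Om_2)$, and thus (iii) fails. \h

\begin{Remark}{\bf(comparison with the SNC intersection rule).}
{\rm In Banach spaces, formula \eqref{nir} under \eqref{qc} and the SNC property of one of the sets follows from \cite[Theorem~2.5]{mn} and the Attouch--Br\'ezis theorem; see \cite[Theorem~3.7(iii)]{mnrt} for the latter. By Theorem~\ref{orlicz}, Theorem~\ref{rules} covers strictly more sets. Its implication (iii)$\Longrightarrow$(i) shows that the assumption on $\Om_1$ cannot be weakened further unless the partner $\Om_2$ is restricted.}
\end{Remark}

\end{document}
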